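# Sharp Marshall lemmas in discrete convex estimation: ordinal norms and arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the Marshall lemma for the convex least squares estimator (LSE) of a pmf on $\mathbb N$ from the supremum norm to every *ordinal* norm, that is, every norm that is dominated by a multiple of total variation and does not increase under a monotone change of variable. We also remove the assumption that the target pmf is convex: the least squares projection is Lipschitz on the set of all distributions on $\mathbb N$, and the best constant is $3$ for each ordinal norm. For targets with a convex pmf, we give a formula for the best constant of each ordinal norm. It always lies in $[4/3,5/3]$, and it equals $4/3$ for total variation and $5/3$ for the supremum norm.

**Keywords:** convex pmf, least squares, Marshall lemma, misspecification, optimal constant, total variation

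## 1 Introduction

### 1.1 An overview of earlier work

Marshall (1970) observed that passing from the empirical distribution function $\mathbb F_n$ to its least concave majorant never increases the supremum distance to a concave distribution function. For the convex LSE of Groeneboom et al. (2001), with distribution function $\hat F_n$, Dümbgen et al. (2007) proved that
$$\|\hat F_n-F\|_\infty\le 2\,\|\mathbb F_n-F\|_\infty \tag{1.1}$$
whenever $F$ has a convex density on $[0,\infty)$. This bound is a basic tool in Balabdaoui and Wellner (2007) and Chen and Wellner (2016), and Kim et al. (2018) found a counterpart in log-concave estimation. Balabdaoui and Durot (2015) established (1.1) for the discrete LSE of Durot et al. (2013) and every $F$ with a convex pmf on $\mathbb N$. Their theorem is the one we improve.

These inequalities concern one norm, and they require $F$ to satisfy the shape constraint. Without the constraint, the natural target is the projection of $F$ onto the model, and the question becomes one of stability of that projection. Barber and Samworth (2021) study this question for log-concave densities. Lebair and Shen (2018) obtain Lipschitz bounds for shape-constrained regression splines by treating each face of the constraint cone separately, a device we also use.

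For linear spline operators on a real interval, the number $3$ is classical. It bounds the $L_\infty$ and $L_1$ norms of the orthogonal projection onto linear splines (Ciesielski, 1963) and is optimal there (Oskolkov, 1979). It also bounds the supremum norm of area-matching quadratic spline interpolation; see de Boor (1975) for mesh-independent bounds of this type.

### 1.2 One norm versus all ordinal norms

Functions on $\mathbb N$ are extended by zero to the negative integers. Let $\mathcal E$ be the space of functions $E:\mathbb Z\to\mathbb R$ that tend to zero at $\pm\infty$ and satisfy
$$\|E\|_{TV}=\tfrac12\sum_x|E(x)-E(x-1)|<\infty .$$
It contains all differences of distribution functions on $\mathbb N$. We call a norm on $\mathcal E$ *ordinal* if it is bounded by a multiple of $\|\cdot\|_{TV}$ and
$$\|E\circ\psi\|\le\|E\| \tag{1.2}$$
for every $E\in\mathcal E$ and every nondecreasing $\psi:\mathbb Z\to\mathbb Z$ with $E\circ\psi\in\mathcal E$. Such a distance depends only on the order of the possible values, and it does not increase when adjacent values are merged.

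The supremum norm, the total variation norm and all $r$-variation norms, $r\ge1$, are ordinal. So is $\sup_{x_1\le\dots\le x_k}|\sum_i w_iE(x_i)|$ for any nonzero $w\in\mathbb R^k$. A special case is
$$\|E\|_{(j)}=\sup_{x_1\le\dots\le x_{2j}}\Big|\sum_{i=1}^{2j}(-1)^iE(x_i)\Big|,$$
the largest discrepancy over unions of $j$ intervals. For $j=1$ this is the Kuiper norm.

Let $\Pi F$ be the distribution function of the least squares projection of the pmf of $F$ onto the convex sequences, so that $\hat F_n=\Pi\mathbb F_n$. For every ordinal norm we prove that
$$
\begin{aligned}
\|\hat F_n-\Pi F\|&\le 3\,\|\mathbb F_n-F\| &&\text{for every distribution function $F$ on $\mathbb N$},\\
\|\hat F_n-F\|&\le \Lambda\,\|\mathbb F_n-F\| &&\text{if $F$ has a convex pmf},
\end{aligned}
$$
where $\Lambda\in[4/3,5/3]$ depends on the norm through formula (2.5). Both constants are optimal for each ordinal norm. In particular, the LSE $\hat p_n$ and the empirical pmf $\bar p_n$ satisfy
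$$\sum_x|\hat p_n(x)-p(x)|\le\frac43\sum_x|\bar p_n(x)-p(x)|$$
for every convex pmf $p$, and the best constant in the discrete version of (1.1) is $5/3$. Dümbgen et al. (2007) give an example intended to show that the local estimate behind (1.1) is sharp. The derivative of $F$ in that example jumps at an interior point and so is not convex, and the example does not obstruct an improvement.

Our starting point is that an ordinal norm is controlled by the sequence of local extrema of a function. At each extremum we compare the error with a parabola, an idea due to Dümbgen et al. (2007) and adapted to sequences by Balabdaoui and Durot (2015). For the supremum norm it is enough to treat one extremum. Here all extrema must be bounded simultaneously, by values taken *in the right order*, and this is the main work.

## 2 Marshall inequalities

Write $\Delta f(y)=f(y+1)-2f(y)+f(y-1)$. Let $\mathcal C$ be the closed convex cone of all $f\in\ell_2(\mathbb N)$ with $\Delta f(y)\ge0$ for $y\ge1$. Its elements are nonnegative and nonincreasing. A *knot* of $f$ is an integer $y\ge1$ with $\Delta f(y)>0$. For a pmf $q$ with distribution function $G$, let $\Pi q$ be the $\ell_2$ projection of $q$ onto $\mathcal C$, and let $\Pi G$ be the cumulative sum of $\Pi q$. For $f\in\mathcal C$ with cumulative sum $F_f$, put
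$$H(y)=\sum_{x<y}\big(F_f(x)-G(x)\big)=\sum_{x\ge0}(y-x)_+\big(f(x)-q(x)\big),\qquad y\in\mathbb Z,$$
so that $\Delta H=f-q$.

For empirical pmfs, most of the first lemma is in Durot et al. (2013); see also Balabdaoui et al. (2014). We include a proof because we need general $q$ and a uniform bound on the support.

**Lemma 2.1** *Let $q$ be a pmf supported in $\{0,\dots,R\}$, with $R\ge1$.*

*(a) The sequence $f=\Pi q$ is a pmf whose last knot is at most $4R+1$. Moreover $H\ge0$, and $H$ vanishes at the knots of $f$ and beyond the last knot.*

*(b) Conversely, if $f\in\mathcal C$ and $H$ is nonnegative, finitely supported and zero at the knots of $f$, then $f=\Pi q$.*

**Proof.** (a) The sequence $f+\varepsilon(y-\cdot)_+$ belongs to $\mathcal C$ for $\varepsilon>0$, and also for small $\varepsilon<0$ if $y$ is a knot. Hence $H\ge0$, with equality at the knots. In particular $f\neq0$, so $f$ has a knot.

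If $a,b$ were knots with $R\le a\le b-2$, we would have $\Delta H=f>0$ strictly between them, and hence $H<0$ there. So there is a last knot $b$, and all knots $\ge R$ lie in $\{b-1,b\}$. Being affine and square summable from $b$ on, $f$ vanishes there. Since $H(b)=0\le H(b-1)$, its mass is $F_f(b-1)\le G(b-1)\le1$. A mass below one would force $H(y)\to-\infty$. Thus $F_f(b-1)=G(b-1)=1$, and $H$ vanishes from $b$ on. It follows that $f$ and $q$ have the same mass and the same mean, so $H(y)=\sum_x(x-y)_+(f(x)-q(x))$.

Suppose that $b>R+1$. Let $a$ be the largest knot below $R$, or $a=0$ if there is none. Then $H(a)=0$ and $F_f(a-1)\le G(a-1)$. On $\{x\ge a\}$, $f$ is a nonnegative combination of $(b-1-x)_+$ and $(b-x)_+$. Therefore
$$\frac{b-a-2}{3}\sum_{x\ge a}f(x)\le\sum_x(x-a)_+f(x)=\sum_x(x-a)_+q(x)\le R\sum_{x\ge a}q(x)\le R\sum_{x\ge a}f(x),$$
which gives $b\le4R+1$.

(b) For $g\in\mathcal C$, summation by parts gives $\langle f-q,g\rangle=\sum_{y\ge1}H(y)\Delta g(y)\ge0$, with equality for $g=f$. This characterizes the projection. $\square$

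For finitely supported $q$, the *nodes* of $\Pi q$ are its knots, the integers $\le0$ and the integers beyond the last knot. For consecutive nodes $a<b$, the sequence $\Pi q$ is affine on $\{a,\dots,b\}$ and $H(a)=H(b)=0$. We call $\{a,\dots,b-1\}$ a *cell*.

From now on $\|\cdot\|$ is an ordinal norm; by (1.2), it is translation invariant. Functions on the integers are extended to real arguments by linear interpolation. The increments of functions $D,E,S,U$ are denoted by $d,e,s,u$, so that $d(x)=D(x)-D(x-1)$. A vector $v\in\mathbb R^k$ is identified with the function equal to $v_i$ at $i=1,\dots,k$ and to zero at all other integers.

For finitely supported $D$, list the maximal intervals on which $d<0$ as $\{y_{2i}+1,\dots,y_{2i+1}\}$, $1\le i<k$. Add points $y_1$ and $y_{2k}$ far to the left and to the right of the support. We call $y_1<\dots<y_{2k}$ a *turning sequence* of $D$. The function $D$ is nondecreasing on $[y_{2i-1},y_{2i}]$ and decreasing on $[y_{2i},y_{2i+1}]$. Furthermore $d(y_i)\ge0\ge d(y_i+1)$ for even $i$, and the reverse inequalities hold for odd $i$.

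**Lemma 2.2** *Let $D$ be finitely supported.*

*(a) For all real $t_1\le\dots\le t_l$, we have $\|(D(t_1),\dots,D(t_l))\|\le\|D\|$.*

*(b) Let $y_1,\dots,y_{2k}$ be a turning sequence of $D$. If $v\in\mathbb R^{2k}$ satisfies $v_i\le D(y_i)$ for odd $i$ and $v_i\ge D(y_i)$ for even $i$, then $\|D\|\le\|v\|$.*

**Proof.** (a) For integer $t_i$ this is (1.2), with $\psi(i)=t_i$ for $1\le i\le l$ and $\psi(i)$ outside the support otherwise. In general $D(t_i)=\int_0^1D(\lfloor t_i+\theta\rfloor)\,d\theta$, so the vector is a finite convex combination of vectors of the first kind.

(b) As $x$ runs through $\{y_i,\dots,y_{i+1}-1\}$, the value $D(x)$ stays between $v_i$ and $v_{i+1}$ and moves monotonically in the direction from $v_i$ to $v_{i+1}$. Hence $D(x)=v(t_x)$ with $t_x\in[i,i+1]$ nondecreasing in $x$. Apply (a) to $v$ and the points $t_x$, $y_1\le x<y_{2k}$. $\square$

The next lemma bounds a single local maximum. The weights $3/4$ and $1/4$ in part (b) are those of the two-point Radau rule; see Bessenyei (2008) for related quadrature inequalities on real intervals.

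**Lemma 2.3** *Let $c<x<b$ be integers and let $U$ be defined on $\{c,\dots,b\}$. Assume that $u$ is concave on $\{c+1,\dots,b\}$ and that $u(x)\ge0\ge u(x+1)$. Let $\bar U_r$ be the mean of $U$ over $\{r,\dots,b-1\}$.*

*(a) If $u$ is affine, then $U(x)\le\frac32\bar U_{c+1}-\frac12\min\{U(c+\frac12),U(b-\frac12)\}$.*

*(b) In general, $\frac34U(x)+\frac14U(b-\frac12)\le\max\{U(c),\bar U_{c+1},\dots,\bar U_{b-1}\}$.*

**Proof.** Choose $t\in[x,x+1]$ with $u(t)=0$. Consider the sequences
$$Q(y)=A-\kappa\,(y+\tfrac12-t)^2,\qquad y\in\mathbb Z,$$
with $A\in\mathbb R$ and $\kappa\ge0$. Their increments are $-2\kappa(y-t)$. For integers $y$ and $r<b$, writing $\lambda=t-r$ and $\mu=b-t$, we have
$$Q(y-\tfrac12)=A-\kappa\Big((y-t)^2+\frac14\Big),\qquad \bar Q_r=A-\kappa\Big(\frac{\lambda^2-\lambda\mu+\mu^2}{3}-\frac1{12}\Big). \tag{2.1}$$
The first formula is linear interpolation. The second holds because the mean of the square function over a unit interval exceeds its midpoint value by $1/12$.

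(a) Here $U=Q$ for some $A$ and $\kappa\geq0$. Take $r=c+1$. Then $\lambda,\mu\ge0$, so $\lambda^2-\lambda\mu+\mu^2\le\max(\lambda,\mu)^2$. By (2.1),
$$3\bar U_{c+1}-\min\{U(c+\tfrac12),U(b-\tfrac12)\}\ge2A\ge2U(x).$$

(b) By concavity $u\le0$ on $\{x+1,\dots,b\}$, so $U(b-\frac12)\le U(x)$. If $x=b-1$, the claim follows from $\bar U_{b-1}=U(x)$. Otherwise $\mu\ge1$, and we can choose $A$ and $\kappa\ge0$ so that $Q=U$ at $x$ and at $b-\frac12$. The left side of (b) is then at most $A-\kappa\mu^2/4$.

We claim that $U\ge Q$ on $\{c,\dots,b-1\}$. The increments of $U-Q$ are given by the concave function $\varphi(y)=u(y)+2\kappa(y-t)$, which vanishes at $t$. Thus $\varphi(y)/(y-t)$ is nonincreasing in $y\ne t$. This ratio cannot be negative at all integers in $(t,b]$, because
$$\sum_{y=x+1}^{b-1}\varphi(y)+\tfrac12\varphi(b)=0.$$
Hence $\varphi\le0$ to the left of $t$, which gives $U\ge Q$ on $\{c,\dots,x\}$. To the right of $t$, $\varphi$ can change sign only from positive to negative. Since $U-Q$ vanishes at $x$ and at $b-\frac12$, it is nonnegative in between. This proves the claim.

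Choose an integer $r$ with $|t-r-\mu/2|\le1/2$. Then $r\le t\le b-1$. If $r>c$, (2.1) gives
$$\bar U_r\ge\bar Q_r=A-\kappa\Big(\frac{\mu^2}4+\frac{(\lambda-\mu/2)^2}{3}-\frac1{12}\Big)\ge A-\frac{\kappa\mu^2}4 .$$
If $r\le c$, then $0<t-c-\frac12\le\mu/2$, and so $U(c)\ge Q(c)\ge A-\kappa\mu^2/4$. $\square$

We now combine the local bounds, first for two projections with the same knots.

**Proposition 2.4** *Let $F$ and $G$ have finitely supported pmfs whose projections have the same knots. Then $\|\Pi G-\Pi F\|\le3\|G-F\|$.*

**Proof.** Put $S=\Pi G-\Pi F$ and $E=G-F$. For consecutive nodes $a<b$, the sequence $s$ is affine on $\{a,\dots,b\}$, and $S$ and $E$ have the same mean over $\{a,\dots,b-1\}$.

Let $y_1,\dots,y_{2k}$ be a turning sequence of $S$, and let $\{a_i,\dots,b_i-1\}$ be the cell containing $y_i$. These cells are distinct. Indeed, for $1<i<2k$ exactly one of $s(y_i)$ and $s(y_i+1)$ is negative, and an affine sequence makes such a switch at most once. The points $y_1$ and $y_{2k}$ are taken far enough out to have cells of their own.

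Choose $\eta_i\in[a_i,b_i-1]$ such that $E(\eta_i)$ is the mean of $E$ over the cell. Apply Lemma 2.3(a) to $(-1)^iS$ with $(c,x,b)=(a_i-1,y_i,b_i)$. It provides $\zeta_i\in\{a_i-\frac12,b_i-\frac12\}$ such that the numbers
$$v_i=\tfrac32E(\eta_i)-\tfrac12S(\zeta_i)$$
satisfy the hypothesis of Lemma 2.2(b) for $S$. As the cells are distinct, both $(\eta_i)$ and $(\zeta_i)$ are nondecreasing. Lemma 2.2 now gives
$$\|S\|\le\|v\|\le\tfrac32\|E\|+\tfrac12\|S\|. \qquad\square$$

Next we treat a convex target. Let $\mathcal Z$ be the set of vectors obtained by concatenating finitely many quadruples $(\alpha,\beta,\gamma,\delta)$ with $\alpha\ge\beta$ and $\gamma\ge\delta$. For $z\in\mathcal Z$, define $\Phi z$ by applying to each quadruple the map
$$(\alpha,\beta,\gamma,\delta)\mapsto\Big(\alpha,\ \frac{4\beta-\alpha}3,\ \frac{4\gamma-\delta}3,\ \delta\Big).$$

**Proposition 2.5** *Let $F$ and $G$ have finitely supported pmfs $p$ and $q$, with $p$ convex. Then there is $z\in\mathcal Z$ such that $\|z\|\le\|G-F\|$ and $\|\Pi G-F\|\le\|\Phi z\|$.*

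**Proof.** Put $D=\Pi G-F$ and $E=G-F$. The sequence $d$ is concave between consecutive nodes of $\Pi q$, endpoints included. Since $H\ge0$ with equality at the nodes, every node $\tau$ satisfies
$$D(\tau)\ge E(\tau)\qquad\text{and}\qquad\sum_{y=r}^{\tau-1}D(y)\le\sum_{y=r}^{\tau-1}E(y)\quad\text{for all }r<\tau. \tag{2.2}$$
If in addition $d(\tau)\le0$, then $E(\tau)\le D(\tau)\le D(\tau-1)\le E(\tau-1)$. For each such node we may therefore fix $\xi(\tau)\in[\tau-1,\tau]$ with $E(\xi(\tau))=D(\tau-\frac12)$.

Let $y_1,\dots,y_{2k}$ be a turning sequence of $D$. Let $a_i$ be the largest node $\le y_{2i-1}$ and $b_i$ the smallest node $>y_{2i}$. By concavity, $d\le0$ on $\{a_i,\dots,y_{2i-1}\}$ and on $\{y_{2i}+1,\dots,b_i\}$. For $i<k$ we even have $d<0$ on the second set, so $b_i\le y_{2i+1}$ and hence $b_i\le a_{i+1}$. Consequently
$$\xi(a_1)\le\xi(b_1)\le\xi(a_2)\le\dots\le\xi(b_k).$$

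Fix $i$ and write $x'=y_{2i-1}$, $x=y_{2i}$, $a=a_i$ and $b=b_i$. Define
$$\alpha=E(\xi(a)),\qquad\delta=E(\xi(b)),\qquad m=\tfrac34D(x')+\tfrac14\alpha,\qquad M=\tfrac34D(x)+\tfrac14\delta .$$
The signs of $d$ just noted give $D(x')\le m\le\alpha$ and $\delta\le M\le D(x)$. For every integer $c\in[x',x]$, we claim that
$$D(c)<M\ \Longrightarrow\ E(y)\ge M\ \text{ for some }y\in\{c+1,\dots,b-1\}, \tag{2.3}$$
$$D(c)>m\ \Longrightarrow\ E(y)\le m\ \text{ for some }y\in\{a,\dots,c-1\}. \tag{2.4}$$

Suppose that $D(c)<M$, so that $c<x$. Let $a'$ be the node preceding $b$ and put $c'=\max(c,a'-1)$. Lemma 2.3(b), applied to $D$ on $\{c',\dots,b\}$, leaves two possibilities. In the first, $D$ has mean at least $M$ over $\{r,\dots,b-1\}$ for some $r>c'$, and by (2.2) so does $E$. In the second, $D(c')\ge M$. Then $c'=a'-1>c$, and $E(c')\ge M$ by (2.2). This proves (2.3).

For (2.4), replace $D(y)$ and $E(y)$ by $-D(-1-y)$ and $-E(-1-y)$. This replaces $d(y)$ by $d(-y)$ and $H(y)$ by $H(-y)$, so concavity and (2.2) hold with the reflected nodes. The argument just given then yields (2.4).

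We now find points $\eta',\eta$ with
$$\xi(a)\le\eta'\le\eta\le\xi(b),\qquad E(\eta')\le m,\qquad E(\eta)\ge M .$$

If $m<M$, then $D(x')<M\le D(x)$, so there is an integer $c\in[x',x)$ with $D(c)<M\le D(c+1)$. Using (2.3) at $c$ and (2.4) at $c+1$, we obtain such points with $a\le\eta'\le c<\eta\le b-1$.

If $M\le m$, consider $J=[\xi(a),\xi(b)]$. We have $\max_JE\ge M$. This follows from (2.3) if $D(x')<M$, and from $\alpha\ge D(x')$ otherwise. Likewise $\min_JE\le m$, by (2.4) if $D(x)>m$ and by $\delta\le D(x)$ otherwise. By continuity, $E$ takes a value in $[M,m]$ at some point of $J$. We use this point for both $\eta'$ and $\eta$.

In either case, put $\beta=E(\eta')$ and $\gamma=E(\eta)$. Then $\alpha\ge\beta$, $\gamma\ge\delta$, and
$$\frac{4\beta-\alpha}{3}\le D(x'),\qquad\frac{4\gamma-\delta}{3}\ge D(x).$$
Let $z\in\mathcal Z$ be the concatenation of these quadruples over $i=1,\dots,k$. Its entries are values of $E$ at nondecreasing points, so $\|z\|\le\|E\|$ by Lemma 2.2(a). Let $v$ consist of the two middle entries of each quadruple of $\Phi z$. Parts (b) and (a) of Lemma 2.2 give $\|D\|\le\|v\|\le\|\Phi z\|$. $\square$

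The last lemma produces the examples needed for optimality.

**Lemma 2.6** *Let $S$ and $E$ be finitely supported, rational-valued functions on $\mathbb N$. Assume that $W(y)=\sum_{x<y}(S(x)-E(x))$ is finitely supported and that $W(y)\Delta s(y)=0$ for all $y\ge1$. Then there are $\varepsilon>0$, a distribution function $F$ and an empirical distribution function $G$, whose pmfs have the same finite support in $\mathbb N$, such that*
$$G-F=\varepsilon E\qquad\text{and}\qquad\Pi G-\Pi F=\varepsilon S.$$
*If $W\ge0$, the pmf of $F$ can be taken convex.*

**Proof.** Choose $b\ge2$ such that $S$, $E$ and $W$ vanish from $b-1$ on, and let $K=\{1\le y\le b:W(y)=0\}$. Let $f$ be the pmf proportional to $\sum_{y\in K}(y-\cdot)_+$. Its set of knots is $K$, and its support is $\{0,\dots,b-1\}$. With $W_\pm$ the positive and negative parts of $W$, put
$$g=f+\varepsilon s,\qquad p=f-\varepsilon\Delta W_-,\qquad q=g-\varepsilon\Delta W_+ .$$
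The sequences $s$ and $\Delta W_\pm$ have sum zero and are supported in $\{0,\dots,b-1\}$. Thus, for small rational $\varepsilon>0$, $p$ and $q$ are rational pmfs with support $\{0,\dots,b-1\}$, and $g\in\mathcal C$ has set of knots $K$. In particular, $q$ is the empirical pmf of some sample.

The functions $H$ of the pairs $(f,p)$ and $(g,q)$ are $\varepsilon W_-$ and $\varepsilon W_+$. By Lemma 2.1(b), $\Pi p=f$ and $\Pi q=g$. Finally, $\Delta W=s-e$ gives $q-p=\varepsilon e$, and $p=f$ if $W\ge0$. $\square$

We can now prove the two Marshall lemmas. The first makes no shape assumption.

**Theorem 2.7** *For every distribution function $F$ on $\mathbb N$, $\Pi F$ is a distribution function. For every ordinal norm and all distribution functions $F,G$ on $\mathbb N$,*
$$\|\Pi G-\Pi F\|\le3\,\|G-F\| .$$
*In particular, $\|\hat F_n-\Pi F\|\le3\|\mathbb F_n-F\|$. For each ordinal norm, $3$ is the smallest constant for which the last inequality holds for all $F$ and all samples.*

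**Proof.** Assume first that both pmfs have finite support, and let $G_t=(1-t)F+tG$ for $t\in[0,1]$. By Lemma 2.1(a), the projected pmfs lie in a fixed finite-dimensional space, and only finitely many sets of knots occur. The conditions of Lemma 2.1(b) are preserved under convex combinations of pairs $(f,q)$ with the same knots. Hence the values of $t$ producing a given set of knots form an interval. On each of these intervals, $t\mapsto\Pi G_t-\Pi F$ is Lipschitz with constant $3\|G-F\|$, by Proposition 2.4. This map is continuous on $[0,1]$ because $\Pi$ is a contraction of $\ell_2$. The inequality follows.

In general, let $F^{(j)}$ be the distribution function of $\min(X,j)$ for $X\sim F$, and define $G^{(j)}$ likewise. By the case just proved, applied to $\|\cdot\|_{TV}$, the pmfs of $\Pi F^{(j)}$ form a Cauchy sequence in $\ell_1$. They also converge in $\ell_2$ to the projection of the pmf of $F$. So $\Pi F$ is a distribution function and $\|\Pi F^{(j)}-\Pi F\|_{TV}\to0$. The same holds for $G$. Since $\|\cdot\|$ is bounded by a multiple of $\|\cdot\|_{TV}$, the inequality passes to the limit.

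To prove optimality, let $T_\tau$ be the distribution function of the pmf proportional to $(\tau-\cdot)_+$, that is,
$$T_\tau(x)=1-\frac{(\tau-x)(\tau-x-1)}{\tau(\tau+1)},\qquad0\le x<\tau .$$
Fix an even $l\ge2$ and an integer $N\ge2$. Put $\tau_0=0$ and $v_0=0$. For $1\le i\le2l$, put $\tau_i=N^i$ and $v_i=(-1)^i\min(i,2l-i)$. Define
$$S=\sum_{i=1}^{2l}(v_i-v_{i-1})T_{\tau_i},$$
which vanishes from $\tau_{2l}$ on. On each set $\{\tau_{i-1},\dots,\tau_i-1\}$, let $E$ equal the mean $A_i$ of $S$ over that set, and let $E=0$ elsewhere. Then $W$ vanishes at each $\tau_i$ and beyond $\tau_{2l}$, so Lemma 2.6 applies.

As $N\to\infty$, the mean of $T_{\tau_j}$ over the $i$-th set tends to $1$, $2/3$ or $0$ according as $j<i$, $j=i$ or $j>i$. Hence $A_i\to(2v_i+v_{i-1})/3$. Also $S(\tau_i)\to v_i$. With $v=(v_i)_{i=1}^{2l}$ and $w=(v_i+v_{i-1})_{i=1}^{2l}$, Lemma 2.2(a) gives
$$\liminf_N\|S\|\ge\|v\|,\qquad3\limsup_N\|E\|\le\|v\|+\|w\| .$$

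Let $\omega=(1,-1,\dots,1,-1)\in\mathbb R^l$. The vector $w$ is $-\omega$ followed by $\omega$, so $\|w\|\le2\|\omega\|$. On the other hand, $v$ has $l+1$ consecutive entries of alternating signs and modulus at least $l/2$. Its interpolant therefore takes the values $\pm l/2$ alternately at $l+1$ increasing points, and $\|v\|\ge(l/2)\|\omega\|$. We conclude that
$$\liminf_N\frac{\|S\|}{\|E\|}\ge\frac3{1+4/l},$$
and $l$ can be taken arbitrarily large. $\square$

**Theorem 2.8** *For an ordinal norm, define*
$$\Lambda=\sup_{z\in\mathcal Z,\ z\neq0}\frac{\|\Phi z\|}{\|z\|}. \tag{2.5}$$
*If $F$ and $G$ are distribution functions on $\mathbb N$ and $F$ has a convex pmf, then $\|\Pi G-F\|\le\Lambda\|G-F\|$. In particular,*
$$\|\hat F_n-F\|\le\Lambda\,\|\mathbb F_n-F\|,$$
*and $\Lambda$ is the smallest constant for which this holds for all such $F$ and all samples. We always have $4/3\le\Lambda\le5/3$. Moreover $\Lambda=4/3$ for $\|\cdot\|_{TV}$, while $\Lambda=5/3$ for $\|\cdot\|_\infty$ and for each $\|\cdot\|_{(j)}$.*

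**Proof.** For finite supports the inequality follows from Proposition 2.5. In general, apply it to $G^{(j)}$ and the convex target $\Pi F^{(j)}$, which tends to $\Pi F=F$ in total variation, and pass to the limit as above.

For optimality it suffices, by density, to consider $z\in\mathcal Z\setminus\{0\}$ with rational entries. For a positive multiple $N$ of $3$, put
$$h(i)=\frac{i(2N-1-3i)}{N(N+1)} .$$
Then $h(0)=0$, $h(N)=-1$, $h(N/3)\to1/3$ as $N\to\infty$, and
$$\sum_{i=0}^jh(i)=\frac{j(j+1)(N-1-j)}{N(N+1)}. \tag{2.6}$$
To each quadruple $(\alpha,\beta,\gamma,\delta)$ of $z$, associate two strings of sites, each indexed by $i=0,\dots,N$, on which
$$
\begin{aligned}
E&=(\alpha,\beta,\dots,\beta), & S(i)&=\beta-(\alpha-\beta)h(N-i) &&\text{(first string)},\\
E&=(\gamma,\dots,\gamma,\delta), & S(i)&=\gamma+(\gamma-\delta)h(i) &&\text{(second string)}.
\end{aligned}
$$
Place all the strings one after another in $\mathbb N$, and set $S=E=0$ elsewhere.

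At both ends of a string, $S=E$. By (2.6), the partial sums of $S-E$ along a string are nonnegative and the total is zero. Thus $W\ge0$, and $W$ can be nonzero only at sites with index $2\le i\le N-1$. At these sites $\Delta s=0$, because $S$ is quadratic on each string. So Lemma 2.6 applies and gives a target with a convex pmf.

By Lemma 2.2(a), $\|E\|\le\|z\|$. Evaluating $S$ at $i=0,\,2N/3$ in each first string and at $i=N/3,\,N$ in each second string gives $\liminf_N\|S\|\ge\|\Phi z\|$. This proves that $\Lambda$ is optimal.

It remains to evaluate $\Lambda$. We have $\Phi z=\frac43z-\frac13z^*$, where $z^*$ has the quadruples $(\alpha,\alpha,\delta,\delta)$. Since $\|z^*\|\le\|z\|$, it follows that $\Lambda\le5/3$. The vector $z=(0,0,1,0)$ satisfies $\Phi z=\frac43z$, so $\Lambda\ge4/3$.

The norm $\|z\|_{TV}$ is the sum of the downward steps of $z$. The map $\Phi$ multiplies the steps $\alpha-\beta$ and $\gamma-\delta$ by $4/3$. It does not increase the downward step between the two middle entries, and it leaves all other steps unchanged. Hence $\Lambda=4/3$ for total variation.

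Finally, let $z$ consist of $j$ copies of $(1,-1,1,-1)$, so that $\Phi z$ consists of $j$ copies of $(1,-\frac53,\frac53,-1)$. Then $\|z\|_\infty=1$ and $\|\Phi z\|_\infty=5/3$, while $\|z\|_{(j)}=2j$ and $\|\Phi z\|_{(j)}=10j/3$. $\square$

Some restriction on the norm is necessary. For $z=(0,0,0,-1)$, the construction above gives $\sum_x|E(x)|^r=1$, whereas $\sum_x|S(x)|^r$ is of order $N$. So no Marshall inequality holds for the $\ell_r$ distance between distribution functions with $1\le r<\infty$, even for convex targets.

We close with two consequences that do not require the model to be correct. The second shows the use of the norms $\|\cdot\|_{(j)}$. It passes to total variation by counting sign changes, as Kim et al. (2018) do in the case of a single interval.

**Corollary 2.9** *Let the observations be i.i.d. from an arbitrary pmf $p$ on $\mathbb N$ with distribution function $F$. For all $n\ge1$ and $t>0$,*
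$$P\big(\sqrt n\,\|\hat F_n-\Pi F\|_\infty>t\big)\le2e^{-2t^2/9}.$$
*If $\Pi p$ has $j<\infty$ knots, then $\mathbb E\|\hat F_n-\Pi F\|_{TV}\le c\sqrt{j/n}$ for an absolute constant $c$.*

**Proof.** The first claim follows from Theorem 2.7 and the bound $P(\sqrt n\|\mathbb F_n-F\|_\infty>t)\le2e^{-2t^2}$ of Massart (1990).

For the second, $\hat p_n-\Pi p$ is convex on each of the $j$ intervals delimited by $0$ and the knots of $\Pi p$, and it is nonnegative from the last knot on. The set where it is negative is therefore a union of at most $j$ intervals. Hence
$$\|\hat F_n-\Pi F\|_{TV}\le\|\hat F_n-\Pi F\|_{(j)}\le3\|\mathbb F_n-F\|_{(j)} .$$
Unions of $j$ intervals form a class of VC dimension $2j$. Over a class of VC dimension $V$, the expected maximal deviation of the empirical measure is at most an absolute constant times $\sqrt{V/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). $\square$
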